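\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Ptychographic Iterative Engine started from one pixel,\\
its scan order and convergence to the object}
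\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that the Ptychographic Iterative Engine (PIE) recovers
objects with arbitrary phases without a good initial guess, if the probe
positions are visited in a suitable order. We consider noiseless diffraction
patterns for all shifts of one known Gaussian probe, in one or two dimensions.
The probe has to be sufficiently large, but its size need only be
polylogarithmic in the size of the object. The object is fixed, and the ratio of
its largest and smallest modulus is at most a small power of the probe size.
PIE starts from an image with one nonzero pixel. It first takes small steps at
positions around this pixel, and then constant steps at positions drawn from a
growing connected set. With high probability, after polynomially many iterations
it converges linearly to the object, up to a global phase. The update rule of
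PIE is not modified. The result is asymptotic, and its constants are far from
practical sizes.
\end{abstract}

\section{Introduction}

In ptychography, a small probe is moved across a large specimen and the
intensity of the diffracted wave is measured at every position. Since
neighboring illuminations overlap, the lost phases can be computed from the
data. A standard tool for this task is the Ptychographic Iterative Engine (PIE)
\cite{RF,MR}, which corrects the current image with one diffraction pattern at a
time.

Melnyk \cite{M22} identified PIE as a stochastic gradient method for the
amplitude loss. For uniformly sampled positions and decaying step sizes, this
gives convergence of the loss and a rate for the smallest gradient along the
iterates. The case of an unknown probe is treated in \cite{M23}. These results
hold for every probe and every starting point, but they concern stationarity.
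They leave open whether PIE finds the object.

Guarantees of recovery are known in other settings. Alternating projections and
gradient descent for ptychography converge near the solution \cite{MTW,CF,BEB},
and starting points can be computed by separate spectral or algebraic procedures
\cite{MTW,BEB}. Lifting followed by angular synchronization recovers
nonvanishing objects from suitable local masks \cite{IPSV}. For coded
diffraction patterns, where every pattern has its own random mask covering the
whole object, there are guarantees for spectrally initialized gradient descent
\cite{CLS} and, recently, for convex and overparameterized formulations
\cite{HL,CJWX}. For independent Gaussian measurement vectors, gradient methods
succeed without a special initialization \cite{CCFM,TV23}. We are not aware of a
published result of the last kind for PIE.

There are two obstacles. All patterns are produced by the same probe, so there
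are far fewer random variables than unknowns. Moreover, a small probe determines
the phase only locally. An image that equals the object times a slowly winding
phase fits every pattern well and is still far from the object, much like the
twisted states of coupled oscillators \cite{WSG}. If distant parts of the image
are reconstructed simultaneously, nothing prevents such a winding from forming.

Our contribution is a recovery guarantee for PIE that overcomes both obstacles.
It uses the freedom to choose the order of the positions and has two parts.
Firstly, we show that PIE, started from a single bright pixel and restricted to
nearby positions, reconstructs the region it illuminates. Secondly, we show that
a reconstruction of one such region spreads over the entire object if new
positions are admitted gradually. Both parts hold for arbitrary phases, and the
size of the object may be exponential in a small power of the probe size.

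Several ideas have predecessors. Letting a solution propagate from a seed is the
principle of spatial coupling in compressed sensing \cite{KMSSZ}, and
reconstruction from a growing set of patterns has been used in experiments on
live ptychography \cite{WPCG}. Following the overlap with the signal away from a
saddle point is the strategy of \cite{CCFM,TV23}. The averaged Gaussian update
also appears in the analysis of alternating projections \cite{W}, and stopped
supermartingales were used for the Kaczmarz method in \cite{TV19}. Lemma
\ref{l:sparse} adapts an argument from \cite{KMR}.

Section \ref{s:pie} describes the measurements and PIE. Section \ref{s:main}
contains the scan order and our results. The proofs are in Section
\ref{s:proofs}, and Section \ref{s:concl} lists open questions.

\subsection{Notation}

We write $\avg$ for the arithmetic mean over a finite set,
$\langle g,h\rangle=\sum_jg_j\bar h_j$, and $\norm{\cdot}$ for the Euclidean and
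the operator norm. The norm and the inner product restricted to a set $U$ of
pixels are $\norm{\cdot}_U$ and $\langle\cdot,\cdot\rangle_U$, and
\[
\dist_U(z,x):=\min_{\theta\in\mathbb R}\norm{z-e^{\ii\theta}x}_U .
\]
The subscript is omitted if $U$ contains all pixels. The vector $e_0$ is the
indicator of the pixel $0$. We set $\sgn u=u/|u|$ and $\sgn0=0$. Scalar
functions and products act entrywise. A standard complex Gaussian variable is
circularly symmetric with $\E|w|^2=1$. The letter $C$ denotes absolute constants
that may change from line to line.

\section{Ptychographic Iterative Engine}\label{s:pie}

Let $D\in\{1,2\}$. The object is a vector $x\in\C^\T$ on the periodic grid
$\T=\Z_N^D$ with $d=N^D$ pixels. The known probe $w\in\C^Q$ lives on the cube
$Q=\{0,\dots,\ell-1\}^D$ with $n=\ell^D$ pixels. At the position $s\in\T$ it
illuminates $Q_s:=s+Q$. For a detector of side $L$, $\ell\le L\le N$, define
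\[
(A_sz)_k:=\sum_{p\in Q}w_p\,z_{s+p}\,\chi_k(p),\qquad
\chi_k(p):=e^{-2\pi\ii\,k\cdot p/L},\quad k\in\Z_L^D .
\]
The data are the magnitudes $b_s:=|A_sx|$, $s\in\T$. For $D=1$ and $L=N$, this
is the model of \cite{M22} with all shifts and without noise.

On the detector we use the norm $(\avg_k|f_k|^2)^{1/2}$ and take adjoints
accordingly. By Parseval's identity,
\begin{equation}\label{e:parseval}
\norm{A_sz}^2=\sum_{p\in Q}|w_p|^2|z_{s+p}|^2 .
\end{equation}
Given positions $s_t$ and parameters $\alpha_t>0$, the iteration of PIE is
\begin{equation}\label{e:pie}\tag{PIE}
z^{t+1}=z^t-\mu_tA_{s_t}^*\big(A_{s_t}z^t-b_{s_t}\sgn(A_{s_t}z^t)\big),
\qquad \mu_t:=\alpha_t/\norm w_\infty^2 .
\end{equation}
As observed in \cite{M22}, this is a Wirtinger gradient step for
$\cL_s(z):=\norm{\,|A_sz|-b_s}^2$ with $s=s_t$. Hence, it is an iteration of
Stochastic Amplitude Flow if $s_t$ is random. We keep this update and only let
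the distribution of $s_t$ depend on time.

\section{Convergence to the object}\label{s:main}

Put $M:=\lfloor\ell\,n^{-1/100}\rfloor$. For $o\in\T$, consider a small cube of
positions, the region illuminated by at least one of them, and the region
illuminated by all of them,
\[
B_o:=o-\{0,\dots,M-1\}^D,\qquad U_o:=\bigcup_{s\in B_o}Q_s,\qquad
V_o:=\bigcap_{s\in B_o}Q_s .
\]
Note that $0\in V_0$. Let $o_1=0,o_2,\dots,o_d$ be any fixed enumeration of $\T$
in which each $o_i$, $i\ge2$, is a lattice neighbor of an earlier point. The
raster order is an example. Finally, let
\[
a_0:=\frac{\sum_{s\in B_0}|w_{-s}|\avg_kb_{s,k}}{\sum_{s\in B_0}|w_{-s}|^2},
\]
so that $a_0e_0$ is the positive multiple of $e_0$ that fits the patterns in
$B_0$ best.

\medskip
\begin{algorithm}[H]
\caption{PIE with a growing scan (all draws are independent)}\label{alg}
1. Set $z^0=a_0e_0$.\\
2. Perform $T_0=\lceil10n^2\log^2n\rceil$ iterations with $\alpha_t=n^{-2}$ and
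$s_t$ uniform in $B_0$.\\
3. For $i=1,\dots,d-1$, perform $T_1=\lceil4\alpha^{-1}d^3\log d\rceil$
iterations with $\alpha_t=\alpha$. In each of them, draw $o$ uniformly from
$\{o_1,\dots,o_i\}$ and $s_t$ uniformly from $B_o$.\\
4. Continue with $\alpha_t=\alpha$ and $s_t$ uniform in $\T$.
\end{algorithm}
\medskip

The positions and the parameters $\alpha_t$ do not depend on the data. In what
follows, $c>0$ is a sufficiently small and $n_0$ a sufficiently large absolute
constant.

\begin{assumption}\label{a}
The entries of $w$ are independent standard complex Gaussian variables. The
object $x$ is deterministic and has no zeros. We have $N\ge4\ell$, $n\ge n_0$
and
\[
\log d\le n^c,\qquad \kappa:=\frac{\max_j|x_j|}{\min_j|x_j|}\le n^c,\qquad
0<\alpha\le\min\Big\{1,\frac{c\log^2n}{\log d}\Big\}.
\]
\end{assumption}

\begin{theorem}\label{t:main}
Let Assumption \ref{a} hold and put $T=T_0+(d-1)T_1$. With probability at least
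$1-n^{-c}$ over the probe and the positions, the iterates of Algorithm
\ref{alg} satisfy
\begin{equation}\label{e:rate}
\dist(z^{T+t},x)^2\le
\Big(1-\frac{c\,\alpha}{\kappa^2\log n}\Big(\frac\ell N\Big)^{D+2}\Big)^t
\norm x^2\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

Nothing is assumed about the phases of $x$. If $d$ is bounded by a fixed power
of $n$, then every $\alpha\in(0,1]$ is admissible for large $n$. At the other
extreme, $n$ can be a power of $\log d$. With $L=\ell$, the number $dn$ of
measurements is then optimal up to a polylogarithmic factor.

\begin{remark}
We have not optimized any exponent. The value of $n_0$ produced by the proof is
extremely large, and the bound $T=O(\alpha^{-1}d^4\log d)$ is crude. The
exceptional set of probes may depend on $x$. We do not claim that a growing scan
is necessary.
\end{remark}

Theorem \ref{t:main} follows by combining the next two theorems.

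\subsection{Reconstruction of the first region}

\begin{theorem}\label{t:seed}
Under Assumption \ref{a}, with probability at least $1-n^{-c}/2$, the iterate
$z^{T_0}$ vanishes outside $U_0$ and satisfies
$\dist_{U_0}(z^{T_0},x)\le n^{-1/600}\norm x_{U_0}$.
\end{theorem}

The point $a_0e_0$ is close to a saddle point of $\sum_{s\in B_0}\cL_s$ whose
dominant unstable direction is essentially the object. The correlation of $e_0$
with this direction is only about $n^{-1/2}$, and the error caused by reusing
one probe is at least comparable in norm. We show that this error is almost
orthogonal to the unstable direction. A point source is convenient here because
$|A_se_0|$ is constant on the detector, which limits the effect of the
discontinuity of $\sgn$.

\subsection{Growth of the reconstructed region}

\begin{theorem}\label{t:grow}
Let Assumption \ref{a} hold. Outside an event of probability $n^{-c}/4$, the
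probe has the following property. Let $z^{T_0}$ be any vector with
\[
\dist_{U_0}(z^{T_0},x)\le n^{-1/600}\norm x_{U_0}\quad\text{and}\quad
|z_j^{T_0}|\le\norm x_\infty\ \text{ for }j\notin U_0 .
\]
Then steps 3 and 4 of Algorithm \ref{alg} yield \eqref{e:rate} with probability
at least $1-n^{-c}/4$ over the positions.
\end{theorem}

Thus, an initial guess needs to be accurate on only one probe-sized region. In
particular, the small steps can be skipped if the field of view contains an
empty window.

\begin{corollary}
Let Assumption \ref{a} hold and suppose that $x_j=1$ for $j\in U_0$. Then steps
3 and 4, started from $z^{T_0}=(1,\dots,1)$, yield \eqref{e:rate} with
probability at least $1-n^{-c}$.
\end{corollary}

\section{Proofs}\label{s:proofs}

We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le n^{Cc}Y$, where $C$ does not
depend on $c$. For vectors and operators, this refers to the norm. The constant
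$c$ is chosen last, so that the factors $n^{Cc}$ are negligible compared with
all explicit powers of $n$ below. Then $n_0$ is chosen, and $o(\cdot)$ refers to
$n\to\infty$. We use the parameters
\[
\tau=n^{-1/20},\quad \beta=n^{-1/100},\quad \delta=n^{-1/500},\quad
\rho=n^{-1/1000},\quad \gamma=\rho^{1/3}.
\]
Let $\sigma_s:=\norm x_{Q_s}$. By homogeneity, we assume
$\avg_{s\in B_0}\sigma_s=1$. Then
\begin{equation}\label{e:sizes}
n^{-1/2}\prec|x_j|\prec n^{-1/2},\quad 1\prec\sigma_s\prec1,\quad
\norm x_{U_o\setminus V_o}^2\prec\beta,\quad |B_o|^{-1/2}\prec n^{-0.49}.
\end{equation}
We say that a statement holds \emph{for typical probes} if it fails with
probability $O(n^{-2c}\log n)$.

\subsection{Estimates for the shifts of a Gaussian probe}

Let $\norm X_*$ be the $L^{\mathsf p}$-norm of the random variable $\norm X$,
where $\mathsf p$ is any fixed multiple of $n^{2c}$. By Markov's inequality,
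$d^C$ bounds of the form $\norm X_*\prec Y$ give $X\prec Y$ simultaneously for
typical probes. Such moment bounds are also preserved under maxima of $d^C$
variables and, by H\"older's inequality, under products. For typical probes,
\[
\tfrac12\log n\le\norm w_\infty^2\le2\log n,\qquad \max_{s,k}b_{s,k}\prec1 .
\]
We use three known inequalities. Here $w'$ is an independent copy of $w$.
\begin{enumerate}
\item[(P)] \cite[Chapter 2]{P} If $F$ is a locally Lipschitz map into a
finite-dimensional normed space and $DF$ has polynomial growth, then
$\norm{F(w)-\E F}_*\le\frac\pi2\norm{DF(w)w'}_*$.
\item[(K)] \cite[Chapter 4]{T} For deterministic matrices $X_p$ with dimensions
at most $d^C$,
\[
\Big\lVert\sum_pw_pX_p\Big\rVert_*\le C\sqrt{\mathsf p}\,
\max\Big\{\Big\lVert\sum_pX_pX_p^*\Big\rVert,
\Big\lVert\sum_pX_p^*X_p\Big\rVert\Big\}^{1/2}.
\]
\item[(C)] \cite[Section 3]{KMR} Let $\mathcal V$ be a set of matrices with
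Frobenius norm at most one and with covering numbers $\mathcal N(u)$ in the
operator norm. Then
\[
\Big\lVert\sup_{V\in\mathcal V}\norm{Vw}\Big\rVert_*\le
C\sqrt{\mathsf p}+C\int_0^2\sqrt{\log\mathcal N(u)}\,du .
\]
\end{enumerate}

By \eqref{e:parseval}, the map $w\mapsto A_sx$ has norm at most
$\norm x_\infty$. Therefore, (P) shows that functions $f_k:\C\to\C$ with
$|\nabla f_k(v)|\le\Lambda(1+|v|)$ satisfy
\begin{equation}\label{e:scalar}
\norm{\avg_kf_k((A_sx)_k)-\E\avg_kf_k((A_sx)_k)}_*\prec\Lambda n^{-1/2}.
\end{equation}
The same argument applies conditionally on one entry of $w$.

Let $\nu$ be the measure that gives mass $L^{-D}$ to each pair $(s,k)$. We write
$Az$ for the function $(s,k)\mapsto(A_sz)_k$, and
$\hat f_s(l):=\avg_kf(s,k)\chi_k(l)$. The first lemma shows that $Az$ cannot
concentrate on a small set, even if $z$ depends on the probe.

\begin{lemma}\label{l:sparse}
For typical probes, $\int_S|Az|^2d\nu\prec(1+\nu(S))\norm z^2$ for all
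$z\in\C^\T$ and all sets $S$ of pairs.
\end{lemma}

\begin{proof}
After splitting $S$, we may assume $\nu(S)\le1$. Define isometries
$\pi_{s,k}:\C^Q\to\C^\T$ by $(\pi_{s,k}w)_{s+p}=w_p\chi_k(p)$, and let
$V_f=\int f\pi\,d\nu$. Then $\int f\,Az\,d\nu=z^TV_fw$. By duality, it suffices
to bound $\sup\norm{V_fw}$ over all $f$ whose norms in $L^1(\nu)$ and $L^2(\nu)$
are at most one. The entries of $V_f$ are $\hat f_{j-p}(p)$, so its Frobenius
norm is at most one.

The matrices $V_f/\sqrt2$ lie in the convex hull of the at most $4d^2$ matrices
$\pm\pi_{s,k}$, $\pm\ii\pi_{s,k}$. We use Maurey's sampling argument. By
symmetrization and the matrix Khintchine inequality \cite[Chapter 4]{T}, every
point of this hull is within $C\sqrt{\log d/m}$ of an average of $m$ of these
matrices. Hence, $\log\mathcal N(u)\le Cu^{-2}\log^2d$. For $u<1/d$ we use the
volume bound $\log\mathcal N(u)\le Cd^2\log(3/u)$. The integral in (C) is thus
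at most $C\log^2d\prec1$.
\end{proof}

The second lemma shows that shifts of one probe concentrate as well as
independent probes would, up to the factor $n^{Cc}$.

\begin{lemma}\label{l:forms}
Let $B\subset B_o$ be deterministic. Let $\psi:\C^2\to\C$ be locally Lipschitz
with $|\psi(v,u)|+|\nabla\psi(v,u)|\le\Lambda(1+|v|)$, and independent of $u$ if
$o\ne0$. Put $\varphi=\psi(Ax,Ae_0)$, and consider one of the cases
\begin{align*}
(-)\quad&\psi(e^{\ii\theta}v,e^{\ii\theta}u)=\psi(v,u),&
F(g,h)&=\sum_{s\in B}\avg_k\varphi\,\overline{A_sg}\,A_sh,\\
(+)\quad&\psi(e^{\ii\theta}v,e^{\ii\theta}u)=e^{-2\ii\theta}\psi(v,u),&
F(g,h)&=\sum_{s\in B}\avg_k\varphi\,A_sg\,A_sh .
\end{align*}
Then $\norm{F-\E F}_*\prec\Lambda|B|^{1/2}$ in the operator norm.
\end{lemma}

\begin{proof}
Since $N\ge4\ell$, we may regard all pixels involved as points of $\Z^D$. Let
$A',A''$ be formed with independent copies $w',w''$ of the probe, and let $\#$
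denote an optional complex conjugation. The derivative of $F$ in the direction
$w'$ is a sum of terms of two types. In type I, one of the factors $Ag$, $Ah$ is
replaced by $A'g$, $A'h$. In type II, $\varphi$ is replaced by $f\,(A'y)^\#$,
where $y\in\{x,e_0\}$ and $f$ is a partial derivative of $\psi$. By (P), it
suffices to bound these terms.

\emph{Type II.} Given $w$, such a term is a Gaussian series
$\sum_p(w_p')^\#X_p$. For a unit vector $g$, the coefficients of the linear
forms $X_p(g,\cdot)$ constitute the array $\mathcal BR$, where $R=f(Ag)^\#$ and
\[
(\mathcal BR)(p,j)=\sum_{s\in B}y_{s+p}^\#\,w_{j-s}\,\hat R_s(j-s\pm p).
\]
Write $\mathcal B=\sum_qw_q\mathcal B_q$. In the variables $\hat R_s(l)$, each
$\mathcal B_q$ has at most one nonzero entry per row and per column. So
$\sum_q\mathcal B_q\mathcal B_q^*$ and $\sum_q\mathcal B_q^*\mathcal B_q$ are
diagonal, and each diagonal entry is at most the sum of $|y_j|^2$ over a cube of
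side $\ell$. By (K), $\norm{\mathcal B}_*\prec1$. Moreover,
\[
\Big(\sum_p\norm{X_p(g,\cdot)}^2\Big)^{1/2}
\le\norm{\mathcal B}\,\norm f_\infty\norm w_\infty|B|^{1/2}.
\]
The same argument applies with $g$ and $h$ interchanged. Now (K) bounds the term
by $O_\prec(\Lambda|B|^{1/2})$. This bound also holds if $Ag$ and $Ah$ are
formed with different copies of the probe, both independent of the copy in the
Gaussian series.

\emph{Type I.} Given $w'$, such a term is odd in $w$, because $\varphi$ is even.
Its conditional mean vanishes, and we apply (P) again. This produces terms of
type II and, up to exchanging $w'$ and $w''$, the matrix with entries
\[
\sum_{p,q\in Q}(w_p')^\#w_q''\,\Theta_{ijpq},\qquad
\Theta_{ijpq}=\begin{cases}\hat\varphi_s(q\pm p),&i-p=j-q=s\in B,\\
0,&\text{otherwise},\end{cases}
\]
where the sign is that of the case. Two applications of (K) reduce the task to
bounding the four matrices obtained by attaching each of $p,q$ to the row index
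$i$ or to the column index $j$.

The matrix with row index $i$ and column index $(j,p,q)$ has rows with disjoint
supports. By Parseval's identity, its norm is at most
$|B|^{1/2}\norm\varphi_\infty$. The splitting $(i,p,q),j$ is analogous. For the
splitting $(i,p),(j,q)$, the matrix is block diagonal in $s$, with Toeplitz or
Hankel blocks of norm at most $\norm\varphi_\infty$.

For the splitting $(i,q),(j,p)$, it is block diagonal in $m=i+q=j+p$, and a
block has the entries $\hat\varphi_{m-p-q}(q\pm p)$. In case $(-)$, every
coefficient $\hat\varphi_s(l)$ occurs at most $2^D$ times in a block, so the
Frobenius norm of the block is at most $2|B|^{1/2}\norm\varphi_\infty$. In case
$(+)$, the row and column sums are at most $\sum_{s\in B}|\hat\varphi_s(m-s)|$.
If $\psi$ does not depend on $u$, then $\E\varphi=0$ by rotation invariance, and
\eqref{e:scalar} gives
\begin{equation}\label{e:coeff}
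\norm{\hat\varphi_s(l)}_*\prec\Lambda n^{-1/2}\quad\text{for all }l .
\end{equation}
Otherwise, rotation invariance shows that $\E[\varphi(s,k)\,|\,w_{-s}]$ is
$\chi_k(2s)$ times a factor independent of $k$. Then \eqref{e:coeff} holds for
$l\not\equiv-2s\pmod L$, which excludes at most one $s\in B$ from the sum. In
both situations, the sum is $O_\prec(\Lambda+\Lambda|B|n^{-1/2})$, and
$|B|\le n$.
\end{proof}

\subsection{Local regularity for one cube of positions}

The next lemma measures the error in the norm induced by the illumination. This
allows us to include the weakly illuminated pixels at the boundary of $U_o$.

\begin{lemma}\label{l:local}
For typical probes, the following holds for all $o\in\T$. The norm
$\norm h_o^2:=\sum_{s\in B_o}\norm{A_sh}^2$ satisfies
\begin{equation}\label{e:weights}
\sum_{s\in B_o}\norm h_{Q_s}^2\prec\norm h_o^2,\qquad
\norm h_o^2\ge\tfrac12|B_o|\,\norm h_{V_o}^2 .
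\end{equation}
If $\norm h_{U_o}\le5\rho$ and $\langle h,x\rangle_{V_o}$ is real, then
\begin{equation}\label{e:local}
\sum_{s\in B_o}\cL_s(x+h)\ge\tfrac13\norm h_o^2,\qquad
\sum_{s\in B_o}R_s(h)\prec\gamma\norm h_o^2,
\end{equation}
where $R_s(h):=\avg_k|A_sh|^2\min\{1,|A_sh|/b_s\}$.
\end{lemma}

\begin{proof}
All sums and integrals are over $s\in B_o$. Let $N_j$ be the number of these
positions with $j\in Q_s$. Then $\norm h_o^2=\sum_jW_j|h_j|^2$, where $W_j$ is a
sum of $N_j$ distinct variables $|w_p|^2$. Up to translation, the weights do not
depend on $o$. For typical probes, $W_j\ge N_j/2$ whenever $N_j\ge n^{2c}$. If
$0<N_j<n^{2c}$, then the sum includes a corner $p$ of $Q$, and typically
$|w_p|^2\ge n^{-2c}$ at all corners. This proves $N_j\prec W_j$ and
\eqref{e:weights}.

The number $N_j$ is a product of one-dimensional counts. Divide each side of
$U_o$ into halves, and each half into the intervals on which its count lies in
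$[2^m,2^{m+1})$. This partitions $U_o$ into $O(\log^2n)$ boxes $E$. Let
$N_E=\min_{j\in E}N_j$, and let $h_E$ be the restriction of $h$ to $E$. Within a
half, the one-dimensional sets of covering positions are nested. Therefore, at
most $4N_E$ positions illuminate $E$. Furthermore,
\[
N_E\norm{h_E}^2\prec\norm h_o^2,\qquad\text{and}\qquad
|E|\le N_E\ \text{ if }N_E<n^{1/4}.
\]

Write $v=Ax$, $b=|v|$, $\eta=Ah$ and
$S=\{b\le\gamma\}\cup\{|\eta|>\gamma^2\}$. For each $s$, the proportion of
frequencies in $S$ is $O_\prec(\gamma^2)$. For the first set, this follows from
\eqref{e:scalar} applied to a Lipschitz cutoff. For the second, it follows from
Markov's inequality and $\rho^2=\gamma^6$. If $N_E\ge1/\gamma$, Lemma
\ref{l:sparse} gives
\[
\int_S|Ah_E|^2d\nu\prec(1+N_E\gamma^2)\norm{h_E}^2\prec\gamma\norm h_o^2 .
\]
If $N_E<1/\gamma$, the same final bound follows from
$|(A_sh_E)_k|^2\le|E|\norm{A_sh_E}^2$. Summing over the boxes, we obtain
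\begin{equation}\label{e:exc}
\int_S|\eta|^2d\nu\prec\gamma\norm h_o^2 .
\end{equation}
Outside $S$ we have $|\eta|\le\gamma b$. This proves the second bound in
\eqref{e:local}.

Let $F$ be the form of case $(+)$ in Lemma \ref{l:forms} with $B=B_o$ and
$\psi(v)=\bar v^2/\max\{|v|,\tau\}^2$, so that $\Lambda\le C/\tau$. Gaussian
regression on $v$ gives
\[
(\E F)(g,h)=\sum_s\frac{t_s}{\sigma_s^2}\langle g,x\rangle_{Q_s}
\langle h,x\rangle_{Q_s}\quad\text{with some }t_s\in[0,1].
\]
Consider boxes with $N_E\le N_{E'}$. If $N_{E'}\ge n^{1/4}$, we apply Lemma
\ref{l:forms} to the positions that illuminate $E$ and get
\[
(F-\E F)(h_E,h_{E'})\prec\tau^{-1}N_E^{1/2}\norm{h_E}\norm{h_{E'}}
\prec\tau^{-1}n^{-1/8}\norm h_o^2 .
\]
Otherwise, both boxes have at most $n^{1/4}$ pixels. Then \eqref{e:coeff},
\eqref{e:sizes} and the Cauchy--Schwarz inequality bound both $F(h_E,h_{E'})$
and $(\E F)(h_E,h_{E'})$ by $O_\prec(\tau^{-1}n^{-1/4}\norm h_o^2)$. Since
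$\langle h,x\rangle_{V_o}$ is real,
$(\IM\langle h,x\rangle_{Q_s})^2\prec\beta\norm h_{Q_s}^2$. Together, these
estimates yield $\RE F(h,h)\ge-o(1)\norm h_o^2$.

Outside $S$, we have
$(|v+\eta|-b)^2=\frac12|\eta|^2+\frac12\RE(\psi(v)\eta^2)+O(\gamma|\eta|^2)$.
Integrating and using \eqref{e:exc} shows
$\sum_s\cL_s(x+h)\ge(\frac12-o(1))\norm h_o^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:grow}}

Fix a typical probe and let $\mu=\alpha/\norm w_\infty^2$. In stage $i$, that
is, in the $i$-th round of step 3, only the pixels of
$U=U_{o_1}\cup\dots\cup U_{o_i}$ change. Step 4 has the same distribution as a
stage with $i=d$.

\emph{A potential that tolerates slowly varying phases.} Let $\vartheta$ be a
smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on
$[2,\infty)$. Put
\[
f(\zeta)=|\zeta-1|^2+\vartheta(|\zeta-1|/\gamma)\big(|\log\zeta|^2-|\zeta-1|^2\big),
\qquad
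\Phi(z)=\min_\theta\sum_{j\in U}|x_j|^2f(e^{-\ii\theta}z_j/x_j).
\]
The bracket vanishes to third order at $1$, so the real Hessian of $f$ is
$2I+O(\gamma)$ everywhere. In particular, $\Phi(z)=(1+O(\gamma))\dist_U(z,x)^2$.
For $|\theta|\le\gamma$ we have
$\partial_{\bar\zeta}f(e^{\ii\theta})=\ii\theta e^{\ii\theta}$, and therefore
\begin{equation}\label{e:gradf}
\partial_{\bar\zeta}f(\zeta)=\ii\theta\zeta+(\zeta-e^{\ii\theta})
+O(\gamma|\zeta-e^{\ii\theta}|)\quad\text{for all }\zeta\in\C .
\end{equation}

\emph{One iteration.} Suppose that $0<\Phi(z)\le\rho^2$. (If $\Phi(z)=0$, the
iterate does not move during the stage.) Rotate $x$ so that the minimum in
$\Phi(z)$ is attained at $\theta=0$. For $o\in\{o_1,\dots,o_i\}$ put
\[
\theta_o=\arg\langle z,x\rangle_{V_o},\qquad h_o=z-e^{\ii\theta_o}x .
\]
Then $|e^{\ii\theta_o}-1|\,\norm x_{V_o}\le2\norm{z-x}_{V_o}$. By
\eqref{e:sizes}, $|\theta_o|\le\gamma$ and
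$\norm{h_o}_{U_o}\le5\Phi(z)^{1/2}$. Thus, Lemma \ref{l:local} applies to
$e^{-\ii\theta_o}h_o$.

Let $s\in B_o$, $u=A_sz$, $v=e^{\ii\theta_o}A_sx$ and $G=A_s^*(u-b_s\sgn u)$.
The next iterate is $z^+=z-\mu G$. Wherever $u\ne0$,
\[
\RE\big[(u-b_s\sgn u)\overline{(u-v)}\big]
=(|u|-b_s)^2+\tfrac12(|u|-b_s)\,b_s\,|\sgn u-\sgn v|^2 .
\]
Since $|\sgn u-\sgn v|\le2\min\{1,|u-v|/b_s\}$, it follows that
$\RE\langle G,h_o\rangle\ge\cL_s(z)-2R_s(h_o)$. Entries with $u=0$ satisfy this
bound trivially. Moreover,
\[
\RE\langle G,\ii z\rangle=0,\qquad \norm G^2\le\norm w_\infty^2\cL_s(z),\qquad
\cL_s(z)\le\norm{A_sh_o}^2 .
\]
We expand the potential to second order and use \eqref{e:gradf} with
$\theta=\theta_o$. The term $\ii\theta_oz$ drops out, and the error in
\eqref{e:gradf} is estimated by \eqref{e:parseval}. As $\alpha\le1$, we obtain
\begin{equation}\label{e:step}
\Phi(z^+)\le\Phi(z)(1-X+Y),\quad X=\frac{\mu\cL_s(z)}{\Phi(z)},\quad
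Y=C\mu\frac{R_s(h_o)+\gamma\norm{A_sh_o}^2}{\Phi(z)} .
\end{equation}
Here $0\le X\le2\alpha$ and $0\le Y\le C\alpha$. For the expectation over
$(o,s)$, Lemma \ref{l:local} gives
\begin{equation}\label{e:EX}
\E Y\le n^{-1/4000}\,\E X,\qquad
\E X\ge\frac{\mu\,\avg_o\norm{h_o}_o^2}{3M^D\,\Phi(z)} .
\end{equation}

Let $\Sigma=\sum_o\norm{h_o}_{U_o}^2$, where the sum is over $o_1,\dots,o_i$.
For neighbors $o,o'$, we have
$|e^{\ii\theta_o}-e^{\ii\theta_{o'}}|\prec\norm{h_o}_{U_o}+\norm{h_{o'}}_{U_{o'}}$.
Summing along a path gives $|e^{\ii\theta_o}-e^{\ii\theta_0}|^2\prec d\,\Sigma$.
Since $\norm x^2\prec d/n$, this implies $\Phi(z)\prec d^2\Sigma/n$. Now
\eqref{e:weights}, \eqref{e:EX} and $n/M^D\ge n^{1/100}$ show that
$\E X\ge6\alpha d^{-3}$.

\emph{One stage.} As there are $d$ stages, we need a high moment of $\Phi$. Let
$K=2000\log d/\log n$. Then
\[
(1-X+Y)^K\le e^{-KX}+e^{KY}-1\le1-\frac{KX}{1+2\alpha K}+KYe^{C\alpha K}.
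\]
Assumption \ref{a} gives $\alpha K\le2000c\log n$, and so
$(1+2\alpha K)e^{C\alpha K}\le\frac12n^{1/4000}$. By \eqref{e:step} and
\eqref{e:EX},
\[
\E\,\Phi(z^+)^K\le(1-\E X/6)\,\Phi(z)^K\le(1-\alpha d^{-3})\,\Phi(z)^K .
\]
Suppose that a stage starts with $\Phi\le2n^{-1/300}$, and stop the process when
$\Phi$ exceeds $\rho^2$. By the maximal inequality for nonnegative
supermartingales, this happens with probability at most
$(2n^{-1/300}/\rho^2)^K\le d^{-2}$. The probability that the process is not
stopped and ends with $\Phi>n^{-1/300}$ is at most
$2^K(1-\alpha d^{-3})^{T_1}\le d^{-3}$.

The next stage adds at most $2n/\ell$ pixels to $U$. They have not been changed
so far, and therefore add $O_\prec(1/\ell)$ to $\Phi$. Hence, the next stage
again starts with $\Phi\le2n^{-1/300}$. The first stage does so by hypothesis.
Consequently, step 4 starts with this bound, except with probability $2/d$.

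\emph{The final rate.} Now $U=\T$. Let $\phi=z/x$, and let $\Var_V$ be the sum
of the squared deviations of $\phi$ from its mean on $V$. At nonzero
frequencies, the Fourier coefficients of the uniform distribution on $V_0$ have
squared modulus at most $1-(\ell/N)^2/C$. By Parseval's identity,
$\sum_o\Var_{V_o}\ge C^{-1}n(\ell/N)^2\Var_\T$. In addition,
\begin{align*}
\norm{h_o}_{V_o}^2&\ge\min_j|x_j|^2\,
\max\Big\{\Var_{V_o},\sum_{j\in V_o}(|\phi_j|-1)^2\Big\},\\
\dist(z,x)^2&\le3\norm x_\infty^2\Big(\Var_\T+\sum_{j\in\T}(|\phi_j|-1)^2\Big).
\end{align*}
With \eqref{e:weights} and \eqref{e:EX}, this gives $\E X\ge2\lambda_*$, where
$\lambda_*=c\alpha\kappa^{-2}(\ell/N)^{D+2}/\log n$. So
$(1-\lambda_*)^{-t}\Phi(z^{T+t})$, stopped when it exceeds $\rho^2$, is a
supermartingale. It is ever stopped with probability at most $n^{-1/1000}$.
Since $2\rho^2\le1\le\norm x^2$, the bound \eqref{e:rate} follows. \qed

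\subsection{The averaged update on the first cube}

In the remaining subsections, vectors are supported on $U_0$ and $s$ ranges over
$B_0$. The conditional mean of an increment of PIE is $\mu_t\cG(z^t)$, where
\[
\cG(z):=\avg_sA_s^*\big(b_s\sgn(A_sz)-A_sz\big),\qquad \xi:=\cG(a_0e_0).
\]
The definition of $a_0$ ensures $\xi_0=0$. Let $\Pi_s$ be the coordinate
projection onto $Q_s$, and put
\[
\Gamma=\avg_s\Pi_s,\qquad x_s'=\Pi_sx-x_0e_0,\qquad
\hat x=x_0'/\norm{x_0'} .
\]
By \eqref{e:sizes}, $\sigma_s-1\prec\beta$ and $x_s'-\hat x\prec\sqrt\beta$.
Define the deterministic operators
\[
H:=\avg_s\Big[(\sigma_s-1)\Pi_s+\frac{x_s'(x_s')^*}{2\sigma_s}\Big],\qquad
Jh:=Hh-\RE(h_0)e_0 .
\]
Then $He_0=0$ and $H-\frac12\hat x\hat x^*\prec\sqrt\beta$. Therefore, $H$ has a
largest eigenvalue $\lambda=\frac12+O_\prec(\sqrt\beta)$ with a unit eigenvector
$g_*=\hat x+O_\prec(\sqrt\beta)$ orthogonal to $e_0$. The real-linear operator
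$J$ is symmetric. On the orthogonal complement of $\C g_*$, its spectrum lies in
$[-1,O_\prec(\sqrt\beta)]$.

\begin{lemma}\label{l:force}
For typical probes, $a_0=\pi/4+O_\prec(n^{-0.49})$, $\xi\prec n^{-0.49}$ and
$|\langle\xi,g_*\rangle|\ge|x_0|/4$.
\end{lemma}

\begin{proof}
By \eqref{e:scalar}, $\avg_kb_{s,k}=\frac{\sqrt\pi}2\sigma_s+O_\prec(n^{-1/2})$.
The claim on $a_0$ follows because the variables $w_{-s}$ are independent.

Put $u_s=A_se_0$, so that $u_{s,k}=w_{-s}\chi_k(-s)$, and $v_s'=A_sx_s'$. Outside
the pixel $0$, we have $\xi=\xi'+\xi''$ with
\[
\xi'=\avg_sA_s^*(|v_s'|\sgn u_s),\qquad
\xi''=\avg_sA_s^*\big((|v_s'+x_0u_s|-|v_s'|)\sgn u_s\big).
\]
For a deterministic unit vector $g\perp e_0$,
\[
\langle\xi',g\rangle=\avg_s\sgn(w_{-s})F_s,\qquad
F_s:=\avg_k|v_{s,k}'|\,\chi_k(-s)\overline{(A_sg)_k}.
\]
The variable $F_s$ is centered and does not depend on $w_{-s}$. Its gradient in
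$w$ satisfies
\[
\norm{\nabla F_s}^2\le C\norm x_\infty^2\norm{A_sg}^2
+C\sum_{j\in Q_s\setminus\{0\}}|g_j|^2\big|\avg_k|v_{s,k}'|\chi_k(-j)\big|^2 .
\]
The last average is centered, as $j\not\equiv0\pmod L$. Hence,
\eqref{e:scalar} gives $\E\norm{\nabla F_s}^2\prec1/n$.

Let $\E_s$ denote integration over $w_{-s}$. For $s\ne s'$, the expectation of
$\sgn(w_{-s})F_s\overline{\sgn(w_{-s'})F_{s'}}$ does not change if we replace
$F_s$ by $F_s-\E_{s'}F_s$ and $F_{s'}$ by $F_{s'}-\E_sF_{s'}$. Indeed, each
discarded term contains an independent centered sign. The Cauchy--Schwarz and
Gaussian Poincar\'e inequalities now yield
\[
\E|\langle\xi',g\rangle|^2\le\frac1{|B_0|^2}\sum_s\Big(\E|F_s|^2
+\sum_{s'\ne s}\E|F_s-\E_{s'}F_s|^2\Big)\prec\frac1{n|B_0|}.
\]
We apply this to $g_*$, and also sum it over the coordinate vectors. By Markov's
inequality, typical probes satisfy $\langle\xi',g_*\rangle\prec n^{-0.99}$ and
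$\norm{\xi'}_{U_0\setminus\{0\}}\prec n^{-0.49}$.

Clearly $\xi''\prec|x_0|$. Replacing $g_*$ by $x_s'$ in each summand gives
\[
\langle\xi'',g_*\rangle=\avg_s\avg_k(|v_s'+x_0u_s|-|v_s'|)\,\overline{v_s'}\,
\sgn u_s+O_\prec(|x_0|\sqrt\beta).
\]
For $y\in\C$, the function $v\mapsto(|v+y|-|v|)\bar v$ is $3|y|$-Lipschitz. Its
mean for a circular Gaussian $v$ is $\frac12\bar y\,\E|v|+O(|y|^2)$. By
\eqref{e:scalar}, applied conditionally on $w_{-s}$, the inner average equals
$\frac{\sqrt\pi}4\bar x_0|w_{-s}|\norm{x_s'}+O_\prec(1/n)$. Thus,
$\langle\xi,g_*\rangle=(\pi/8+o(1))\bar x_0$.
\end{proof}

For standard complex Gaussian variables $u,v$ whose correlation has modulus
$\varrho$, the classical formula for the bivariate Rayleigh distribution reads
\[
\Psi(\varrho):=\E|u||v|=\frac\pi4\sum_{j\ge0}\binom{1/2}{j}^2\varrho^{2j}.
\]
We have $\Psi(1)=1$ and $\Psi'(1)=1/2$. On $[0,1]$, it follows that
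\begin{equation}\label{e:Psi}
\max\{\pi/4,\varrho\}\le\Psi\le1,\qquad
\pi/8\le\Psi'/\varrho\le1/2,\qquad 1/2\le\Psi-\varrho\Psi'\le\pi/4 .
\end{equation}
The coefficients of the series are $O(j^{-3})$, so these three functions are
H\"older continuous with exponent $1/2$.

Decompose a vector as $z=\zeta\hat x+ae_0+z_\perp$ with
$z_\perp\perp\hat x,e_0$, and put
\begin{equation}\label{e:coord}
r=\sqrt{|\zeta|^2+|a|^2},\quad \varrho=\frac{|\zeta|}r,\quad
P=\frac{\Psi'(\varrho)}{\varrho r},\quad
m=\frac{\Psi(\varrho)-\varrho\Psi'(\varrho)}r-1 .
\end{equation}

\begin{lemma}\label{l:field}
For typical probes, the following holds.
\begin{enumerate}
\item[(a)] If $\norm h\le1/2$, then
$\cG(a_0e_0+h)=\xi+Jh+O_\prec\big((\tau+\norm h^{1/5})\norm h\big)$.
\item[(b)] If $1/2\le r\le2$ and $\norm{z_\perp}\le1/2$, then
\[
\cG(z)=P\zeta\hat x+m(\zeta\hat x+ae_0+\Gamma z_\perp)
+O_\prec\big(\sqrt\beta+\norm{z_\perp}^{6/5}\big).
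\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's inequality, the diagonal matrix $\avg_sA_s^*A_s$ equals
$\Gamma+O_\prec(n^{-0.49})$. It remains to expand the term with $\sgn$. Let
$u_\tau=\max\{|u|,\tau\}$ and
\[
\mathcal D(u,\eta)=\tfrac12\big(\eta/u_\tau-u^2\bar\eta/u_\tau^3\big).
\]
For $|u|\ge\omega\ge\tau$, Taylor's formula gives
\begin{equation}\label{e:taylor}
|\sgn(u+\eta)-\sgn u-\mathcal D(u,\eta)|
\le C\min\{|\eta|^2/\omega^2,|\eta|/\omega\}.
\end{equation}
Let $\eta=Ah$ with $\norm h\le1$, and let $\omega$ be the smallest number in
$\{\tau,2\tau,4\tau,\dots\}$ with $\omega^5\ge\norm h$. We claim that the
right-hand side of \eqref{e:taylor} has root mean square
$O_\prec(\omega\norm h)$ over $(s,k)$. Where $|\eta|\le\omega^3$, it is at most
$C\omega|\eta|$. The other pairs form a proportion $O_\prec(\omega^4)$. By Lemma
\ref{l:sparse} and $|B_0|^{-1}\le\omega^4$, they contribute
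$O_\prec(\omega^4\norm h^2)$ to the mean of $|\eta|^2$. This proves the claim.
So the remainder from the pairs with $|u|\ge\omega$ contributes
$O_\prec(\omega\norm h)$ to $\cG$.

(a) By the scale invariance of $\sgn$, we expand at $u=Ae_0$ with increment
$h/a_0$. For $|u|<\omega$, the left-hand side of \eqref{e:taylor} is at most
$C|\eta|/|u|$. Since $|u|=|w_{-s}|$ does not depend on $k$, these pairs
contribute at most
\[
O_\prec(\norm h)\,\avg_s\frac{\mathbf 1\{|w_{-s}|<\omega\}}{|w_{-s}|}
\prec\omega\norm h .
\]
Here we used Markov's inequality for each of the $O(\log n)$ values of $\omega$.

The linear term is given by the forms of Lemma \ref{l:forms} with symbols
$|v|/u_\tau$ and $|v|\bar u^2/u_\tau^3$, for which $\Lambda\le C\tau^{-2}$. After
averaging over $s$, they differ from their means by $O_\prec(n^{-0.39})$. In
the means, we may replace $x$ by $x_s'$ and $u_\tau$ by $|u|$, at a cost
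$O_\prec(\tau)$. Then $u$ and $v$ are independent. Using $\E|u|^{-1}=\sqrt\pi$,
$\E|u|=\sqrt\pi/2$ and $\E|u|^3=3\sqrt\pi/4$, we find
\[
\E A_s^*\big(b_s\mathcal D(u,A_sh)\big)=\frac{\pi\sigma_s}4
\Big(\Pi_sh+\frac{x_s'(x_s')^*h}{2\sigma_s^2}-\RE(h_0)e_0\Big)
+O_\prec(\tau\norm h).
\]
We average over $s$, divide by $a_0=\pi/4+O_\prec(n^{-0.49})$ and subtract
$\Gamma h$. This gives $Jh$ and proves (a).

(b) Round $(\zeta,a)$ to a point $(\zeta',a')$ of a grid with mesh $1/n$. On
$U_0$, put $y=\zeta'x+a'e_0$ and $h=z-y$, so that
$h-z_\perp\prec\sqrt\beta$. We expand at $u=Ay=\zeta'Ax+a'Ae_0$. Lemma
\ref{l:forms} applies, simultaneously for all grid points and all $\omega$, to
the symbols
\[
\psi_1=|v|/u_\tau,\qquad \psi_2=|v|\bar u^2/u_\tau^3,\qquad
\psi_{3,\omega}=\vartheta(|u|/\omega)/u_\tau ,
\]
regarded as functions of $(Ax,Ae_0)$. The averaged forms are again within
$O_\prec(n^{-0.39})$ of their means.

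The variance of $u$ is bounded above and below by constants. Hence, the averaged
form of $\psi_{3,\omega}$ has norm $O(\omega)$. For $|u|<\omega$,
\[
|\sgn(u+\eta)-u/u_\tau-\mathcal D(u,\eta)|
\le C(\tau\psi_{3,\tau})^{1/2}+C\psi_{3,\omega}|\eta| .
\]
We test against $Ag$ for a unit vector $g$ and use the Cauchy--Schwarz
inequality. This shows that these pairs contribute
$O_\prec(\tau+\omega\norm h)$. Up to the error allowed in (b), we may therefore
replace $\avg_sA_s^*(b_s\sgn A_sz)$ by the mean operators applied to $y$ and $h$.

To compute the means, let $r_s=\norm y_{Q_s}$ and
$\varrho_s=|\langle y,x\rangle_{Q_s}|/(r_s\sigma_s)$. Differentiating the
identity $\E|u||v|=r_s\sigma_s\Psi(\varrho_s)$ in $y$ gives
\[
\E A_s^*(b_s\sgn u)=\frac{\Psi'(\varrho_s)}{\varrho_sr_s\sigma_s}
\langle y,x\rangle_{Q_s}\Pi_sx
+\frac{\sigma_s}{r_s}\big(\Psi(\varrho_s)-\varrho_s\Psi'(\varrho_s)\big)\Pi_sy .
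\]
By Gaussian integration by parts, the coefficient of $\Pi_sy$ equals
$\E[|v|/(2|u|)]$. The truncation at $\tau$ changes these means by $O(\tau)$.

If $h$ is orthogonal to $\Pi_sx$ and $e_0$, then $(A_sh)_k$ is independent of
$(u,v)$ at the same pair $(s,k)$. The mean of the linear term is then
$\frac12\E\psi_1\cdot\Pi_sh$. Our $h$ has this orthogonality up to
$O_\prec(\sqrt\beta)$, and the mean operators have norm $O(1)$. Finally,
$\sigma_s$, $r_s$ and $\langle y,x\rangle_{Q_s}$ differ from $1$, $r$ and $\zeta$
by $O_\prec(\beta)$, and $\Gamma\hat x-\hat x\prec\sqrt\beta$. The H\"older
continuity of the functions in \eqref{e:Psi} now gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:seed}}

Fix a typical probe. The step size $\mu=n^{-2}/\norm w_\infty^2$ satisfies
$5\log n\le\mu T_0\le21\log n$, and the iterates vanish outside $U_0$. Write
\[
z^{t+1}=z^t+\mu\cG(z^t)+Z_{t+1}-Z_t,\qquad Z_0=0,
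\]
where $Z_t$ is a martingale. Its increments are $O_\prec(n^{-2})$ as long as
$\norm{z^t}\le2$. By Doob's inequality, with probability at least $1-n^{-0.1}$
we have $\norm{Z_t}\le n^{-0.9}$ until the time $T_0$ or the first time at which
$\norm{z^t}>2$. We work on this event. The estimates below show inductively that
the second alternative does not occur.

\emph{Leaving the saddle point.} Put
\[
h^t=z^t-Z_t-a_0e_0,\qquad y_t=|\langle\xi,g_*\rangle|(1+\mu\lambda)^t,
\]
and let $t_0$ be the first time with $y_t\ge\delta$. Lemma \ref{l:force} gives
$n^{-1/2}\prec y_0$, and so $\mu t_0\le2\log n$. We show by induction that
\begin{equation}\label{e:boot}
\norm{h^t}\le3y_t+n^{-0.48},\qquad t\le t_0 .
\end{equation}
By Lemma \ref{l:field}(a), $h^{t+1}=(I+\mu J)h^t+\mu\xi+\mu E_t$ with
\[
E_t\prec(\tau+\norm{h^t}^{1/5})\norm{h^t}+n^{-0.9}.
\]
Assume \eqref{e:boot} at the time $t$. If $y_t\le n^{-0.48}$, then
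$E_t\prec n^{-0.53}\prec n^{-0.03}y_t$. Otherwise, $E_t\prec\delta^{1/5}y_t$.
Since $\norm{I+\mu J}=1+\mu\lambda$, the errors made before any time $t\le t_0$
add up to $o(y_t)$. The component of $\xi$ orthogonal to $g_*$ contributes
$O_\prec(n^{-0.49})$, by Lemma \ref{l:force} and the bound on the spectrum of
$J$. Therefore,
\[
h^t=\lambda^{-1}\langle\xi,g_*\rangle(1+\mu\lambda)^tg_*+o(y_t)
+O_\prec(n^{-0.49}).
\]
As $\lambda^{-1}=2+o(1)$, this closes the induction.

From now on, $\zeta,a,z_\perp,r$ denote the coordinates \eqref{e:coord} of
$z^t-Z_t$. At the time $t_0$, the last formula gives
\[
|\zeta|\ge\delta,\qquad \norm{z_\perp}\le4\delta,\qquad |r-\pi/4|\le4\delta .
\]

\emph{Approaching the object.} We show by induction that, for $t_0\le t\le T_0$,
\begin{equation}\label{e:boot2}
|\zeta|\ge\delta/2,\qquad \norm{z_\perp}\le5\delta,\qquad
\pi/4-5\delta\le r\le1+\delta .
\end{equation}
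In this region, \eqref{e:Psi} implies $P\ge0.35$ and $-1\le m\le C\delta$. The
error in Lemma \ref{l:field}(b) is $O_\prec(\delta^{6/5})$, which is at most
$\epsilon:=\delta/\log^2n$. By H\"older continuity, the effect of $Z_t$ is also
at most $\epsilon$. Denoting the next values by a plus sign, we obtain
\begin{align*}
\zeta^+&=(1+\mu P+\mu m)\zeta+O(\mu\epsilon),&
a^+&=(1+\mu m)a+O(\mu\epsilon),\\
r^+&=r+\mu(\Psi(\varrho)-r)+O(\mu\epsilon),&
\norm{z_\perp^+}&\le(1+C\mu\delta)\norm{z_\perp}+O(\mu\epsilon).
\end{align*}
Here the recursion for $r$ follows from the first line, because
$P|\zeta|^2/r+mr=\Psi(\varrho)-r$. Since $\mu T_0\epsilon=o(\delta)$ and
$\pi/4\le\Psi\le1$, the last two bounds in \eqref{e:boot2} persist.

Let $\Omega_t$ be the product of the factors $1+\mu m$ between the times $t_0$
and $t$. Then
\begin{equation}\label{e:ratio}
|\zeta_t|\ge\delta\,(1+\mu/3)^{t-t_0}\,\Omega_t,\qquad
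|a_t|\le\Omega_t|a_{t_0}|+o(\delta).
\end{equation}
If $|\zeta_t|\le1/10$, the lower bound on $r$ forces $|a_t|\ge0.77$. Hence,
$\Omega_t\ge0.9$ and $|\zeta_t|\ge0.9\delta$. This completes the proof of
\eqref{e:boot2}.

Once $\mu(t-t_0)\ge\log n$, the first inequality in \eqref{e:ratio} and
$|\zeta_t|\le2$ give $\Omega_t=o(\delta)$. Then $a_t=o(\delta)$ and
$\Psi(\varrho)\ge\varrho\ge1-\delta$. The recursion for $r$ yields
$|r-1|\le2\delta$ as soon as $\mu(t-t_0)\ge2\log n$, and in particular at
$t=T_0$. Since $\norm{\hat x-x}_{U_0}\prec\sqrt\beta$ and $\norm x_{U_0}\ge1$,
we conclude that
\[
\dist_{U_0}(z^{T_0},x)\le8\delta\le n^{-1/600}\norm x_{U_0}.
\]
This proves Theorem \ref{t:seed}. Together with Theorem \ref{t:grow}, it also
proves Theorem \ref{t:main}. \qed

\section{Conclusions}\label{s:concl}

We have shown that PIE converges to the object itself, for noiseless data from
all shifts of a sufficiently large Gaussian probe and for nonvanishing objects
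of moderate contrast. One bright pixel suffices to reconstruct a first region.
A connected order of the positions then carries a single phase across a field of
view that may be far larger than the probe.

Several questions remain open. Our proof takes small steps in the first phase,
and it relaxes the whole reconstructed region after every enlargement. It would
be useful to know whether constant steps throughout, or relaxation near the
boundary only, are sufficient. Noise, coarse scan grids, smooth probes and
unknown probes are not covered by our results.

\end{document}
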